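\documentclass[aps,pre,12pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\s{\sigma}
\def\T{\mathcal{T}}
\def\E{\mathbb{E}}
\def\X{\mathcal{E}}

\begin{document}
\title{The exact Master Equation of disordered ferromagnets in random graphs:
convergence to a Belief Propagation fixed point at generic field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cavity closures of the Master Equation predict that a ferromagnet on a sparse
random graph comes to rest at a fixed point of Belief Propagation (BP). We prove
this for the exact dynamics, at every positive temperature and for all but
countably many values of the uniform external field, when the size of the graph
goes to infinity before the time. The result covers Erd\H{o}s--R\'enyi and random
regular graphs, i.i.d.\ bounded positive couplings, i.i.d.\ integrable random
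fields of both signs, any density of independent initial spins, and monotone
reversible rates such as those of Glauber and Metropolis. The limit is a single
pure state. It is determined by the instance and not by the thermal noise, its
messages solve the replica symmetric cavity equation, and there is no aging. The
set of exceptional fields can be non-empty.
\end{abstract}
\maketitle

\section{Introduction}

On a sparse random graph a spin system can stay far from equilibrium for a time
that diverges with its size. The state seen after a quench is therefore chosen by
the dynamics, and the Boltzmann distribution need not describe it. One would like
to know when this state can nevertheless be found from the static cavity
equations.

The usual approach is to close the Master Equation at the level of a few local
marginals \cite{SW,CME}. Dom\'{\i}nguez, Machado and Mulet \cite{DMM} studied one
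such closure, the Cavity Master Equation (CME), for the ferromagnet on
Erd\H{o}s--R\'enyi graphs. They averaged it over the ensemble, and they identified
its stationary solutions satisfying detailed balance with fixed points of Belief
Propagation (BP), whatever the transition rates. They proposed this link between
dynamics and statics in unfrustrated models as a first step towards a dynamical
view of replica symmetry breaking.

The closure assumes that the neighbours of a spin are independent given that
spin, which is a property of every BP state. The exact dynamics has no such
constraint. Its limit points are Gibbs measures on the limiting tree
\cite{Holley,Shriver}, but at low temperature there are uncountably many of these.
The dynamics might wander among them forever, or different thermal histories
might select different ones, or the selected messages might be correlated in a
way that the cavity method excludes. The absence of frustration does not
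obviously prevent this. At zero temperature even the pure ferromagnet gets trapped
\cite{Haggstrom}, and numerically the random field model has many BP fixed points
\cite{PRT}.

In equilibrium the random field ferromagnet is known to have no spin glass phase
\cite{KRZ,Chatterjee}, but those arguments do not apply to the states reached
after a quench. For the dynamics, convergence from a fully polarized start follows
from monotonicity \cite{Liggett}. Convergence to the plus phase has also been
proved for the homogeneous model on regular trees \cite{CM} and on random regular
graphs \cite{GSS,PS,LS,GS}. These works give rates, but they need a sufficiently
magnetized start and a limit that is known in advance.

Here we treat disordered ferromagnets with fields of both signs, with no condition
on the temperature or on the initial magnetization. We add a uniform field $B$ and
let the size go to infinity first. For all $B$ outside a countable set, we prove
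that the exact dynamics converges to one BP fixed point, and that this fixed point
is replica symmetric. Some exclusion of fields is necessary. We do not determine
which fixed point is selected when there are several, nor the rate of convergence.

The proof compares histories at two fields $B<B'$. If they share their noise and
are observed at the same time, they are ordered. We show that violations of the
order of their messages cannot have a small positive density. The order therefore
survives when the two noises are continuously decorrelated and the two times are
moved apart. Generic convergence is a classical theme for monotone systems
\cite{Hirsch}. Interpolating the noise against a forbidden interval is the idea
behind overlap gap arguments \cite{GamarnikSudan}, and Huang and Sellke used it to
show that algorithms do not find stable local optima of spin glasses \cite{HS}.
Our argument for replica symmetry follows the standard cavity idea of cutting a
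few edges \cite{MM}.

\section{The Model and its Dynamics}\label{sec:model}

Let $Q$ be a degree distribution with mean $\langle c\rangle>0$ and all moments
finite. Consider the random tree whose root $o$ has degree $c\sim Q$, and in which
every other site has, independently, $\gamma$ children with probability
$q(\gamma)=(\gamma+1)Q(\gamma+1)/\langle c\rangle$. This is the local limit of the
configuration model with degree law $Q$. It is also the local limit of
Erd\H{o}s--R\'enyi graphs if $Q$ is Poisson, and of random regular graphs if $Q$
is a point mass \cite{vdH}.

The edges carry i.i.d.\ couplings $J_{ij}\in(0,J_{\max}]$. Independently, the
sites carry i.i.d.\ real fields $h_i$ with $\E|h_i|<\infty$. The tree with its
couplings and fields is the \emph{instance} $\T$. Energies are measured in units
of the temperature, which is thus arbitrary. The spin $\s_i=\pm1$ flips at rate
\begin{equation}
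r_i(\s)=g(\s_i\lambda_i),\qquad
\lambda_i=B+h_i+\sum_{k\in\partial i}J_{ik}\s_k ,
\label{eq:rates}
\end{equation}
where $g:\mathbb R\to(0,1]$ is non-increasing and satisfies detailed balance,
$g(x)=e^{-2x}g(-x)$. Examples are the Glauber rule $g(x)=(1-\tanh x)/2$ and the
Metropolis rule $g(x)=\min(1,e^{-2x})$.

The initial condition is \emph{local}. This means that $\s_i(0)$ is a fixed
measurable function of the instance and of i.i.d.\ site labels within a fixed
distance of $i$. The function is invariant under isomorphisms and does not depend
on $B$. Independent spins with any density $p\in[0,1]$ of pluses are the main
example. We write $P^B_t$ for the law of $\s(t)$ given $\T$, which is the solution
of the Master Equation, and $\langle\cdot\rangle^B_t$ for averages under it.

The BP equations for the cavity fields are
\begin{equation}
H_{i\to j}=B+h_i+\sum_{k\in\partial i\setminus j}f_{ki}(H_{k\to i}),\qquad
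f_{ki}(x)=\operatorname{artanh}(\tanh J_{ki}\tanh x).
\label{eq:BP}
\end{equation}
A solution $H$ defines a Gibbs measure $\mu[H]$ \cite{Georgii}. It is the Markov
chain on the tree with
\begin{equation}
m_i[H]=\tanh\Big(B+h_i+\sum_{k\in\partial i}f_{ki}(H_{k\to i})\Big),\qquad
\mu[H](\s_k|\s_i)\propto e^{(J_{ki}\s_i+H_{k\to i})\s_k},
\label{eq:chain}
\end{equation}
where $m_i[H]$ is the mean of $\s_i$. The \emph{branch} $\T_{i\to j}$ is the part
of the instance that stays connected to $i$ when the edge $ij$ is removed.

\begin{theorem}\label{thm:main}
Fix $Q$, the laws of $J$ and $h$, the rule $g$ and the initial condition, as
above. There is a countable set $\X\subset\mathbb R$ such that, for each
$B\notin\X$, there is a solution $H^B$ of \eqref{eq:BP}, determined by the
instance, with the following properties.
\begin{enumerate}
\item[(a)] As $t\to\infty$, every finite marginal of $P^B_t$ converges in
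probability to that of $\mu[H^B]$. Almost surely $\mu[H^B]$ is an extremal Gibbs
measure.
\item[(b)] Almost surely $H^B_{i\to j}$ is a fixed function of the branch
$\T_{i\to j}$ alone. Hence its law solves the replica symmetric equation
\begin{equation}
H\overset{d}{=}B+h+\sum_{k=1}^{\gamma}\operatorname{artanh}(\tanh J_k\tanh H_k),
\label{eq:RS}
\end{equation}
where $\gamma\sim q$, the $H_k$ are copies of $H$, and all the variables on the
right are independent.
\item[(c)] Memory is lost uniformly in the waiting time:
\[
\lim_{\tau\to\infty}\ \sup_{t\ge0}\
\E\Big|\,\E\big[\s_o(t+\tau)\,\big|\,\T,(\s(u))_{u\le t}\big]-m_o[H^B]\Big|=0 .
\]
In particular $\E\,\s_o(t)\s_o(t+\tau)\to\E\,m_o[H^B]^2$ when $t,\tau\to\infty$
in any manner.
\end{enumerate}
Moreover, for Lebesgue almost every $B$:
\begin{enumerate}
\item[(d)] The mean of
$\sum_{i:\,\mathrm{dist}(o,i)=n}\mathrm{Cov}_{\mu[H^B]}(\s_o,\s_i)$ decays
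exponentially in $n$.
\end{enumerate}
\end{theorem}

\section{Comparison of two histories}\label{sec:comparison}

In this section we show that, at late times, any history at field $B$ lies below
an independent history at a larger field $B'$, in the sense of their messages.

\subsection{Formalism}

Give each site two Poisson clocks of rate one, and attach a uniform variable
$U\in[0,1]$ to each ring. At a ring of the first clock set $\s_i=+1$ if
$U\le g(-\lambda_i)$. At a ring of the second set $\s_i=-1$ if
$U\le g(\lambda_i)$. The clocks, the uniform variables and the initial label form
the \emph{noise} of the site.

A given path of $n$ steps carries rings at decreasing times in $[0,t]$ with
probability at most $(2t)^n/n!$. The mean number of such paths from a site is at
most exponential in $n$. So $\s_i(t)$ is almost surely determined by a finite part
of the instance and of the noise. This constructs the dynamics, and shows that at
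fixed $t$ it is the local limit of the dynamics on the finite graphs. Since $g$ is
monotone, histories with the same noise and fields $B<B'$ satisfy
$\s(t)\le\s'(t)$.

We use subsets of the tree that are defined without reference to the root. The
\emph{density} $\rho(A)$ of a set of sites is the probability that $o\in A$. For a
set of directed edges it is the mean number of its elements that start at $o$. The
tree satisfies the mass transport principle
$\E\sum_j\phi(o,j)=\E\sum_j\phi(j,o)$, for non-negative $\phi$ invariant under
isomorphisms \cite{AL}. In particular a set of density zero is almost surely
empty. Mass transport and the Cauchy--Schwarz inequality also give
\begin{equation}
\rho(\text{directed edges within distance $\ell$ of }A)\le C_\ell\sqrt{\rho(A)} .
\label{eq:nbhd}
\end{equation}
Seen from a typical directed edge, the two branches and the coupling of that edge
are independent.

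Let $G_N$ be the configuration model on $N$ sites with i.i.d.\ degrees of law $Q$,
with loops and multiple edges erased, and with i.i.d.\ couplings and fields. Call
an instance with additional marks \emph{realizable} if one can put marks on $G_N$
so that the empirical law of the marked neighbourhoods converges to its law in
probability. I.i.d.\ marks are realizable. Limits in law of realizable markings are
realizable, by a diagonal argument. Hence so are spins or sets defined measurably
from a realizable marking, since they can be approximated by functions of finite
balls. All the markings below are obtained in these ways. Realizable markings
satisfy the mass transport principle.

The law of $\T$ is fixed and the spins take two values. Therefore any sequence of
laws of triples $(\T,\s,\s')$ has a convergent subsequence. Along it, expectations
converge for all bounded functions that depend on the spins of a finite ball and
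are merely measurable in $\T$.

The \emph{predecessors} of $e=(i\to j)$ are the edges $e'=(k\to i)$ with $k\ne j$,
and we write $e'\to e$. The following lemma is the only place where the global
geometry of $G_N$ enters. It is proved in Appendix A.

\begin{lemma}\label{lem:gap}
For every $\delta>0$ there are $\eta_0>0$ and $C<\infty$ with the following
property. In a realizable marking, let $Z$ be a set of directed edges and let
$D_e\in[0,2J_{\max}]$ satisfy
\begin{equation}
D_e\le\Big(\sum_{e'\to e}D_{e'}-\delta\Big)_+\qquad\text{for all }e\notin Z .
\label{eq:sub}
\end{equation}
Let $A=\{e:D_e>0\}$, and let $M$ be the set of sites at which at least two edges
of $A$ end. If $\rho(A)\le\eta_0$, then
\[
\rho(M)\le C\rho(Z),\qquad \rho(A)\le C\sqrt{\rho(Z)} .
\]
\end{lemma}

The reason is that $A$ must keep branching. An edge $e\in A\setminus Z$ has a
predecessor in $A$. If it has only one, $e'$, then $D_{e'}\ge D_e+\delta$. So, with
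$L=\lfloor2J_{\max}/\delta\rfloor+1$, the pair $(A,Z)$ has this property:
\begin{quote}
$(*)$ From any $e\in A$, fewer than $L$ moves to the unique predecessor in $A$ lead
to an edge that lies in $Z$ or has at least two predecessors in $A$.
\end{quote}
A small subgraph of a random graph has too few cycles to support such branching.

\subsection{Late configurations and their messages}

The next lemma is Holley's free energy argument \cite{Holley}, run on the finite
graphs as in \cite{Shriver}.

\begin{lemma}\label{lem:gibbs}
Let $(\T,\s,\s')$ be a limit in law of two histories at fields $B\le B'$, observed
at times $t_n,t_n'\to\infty$. Given $\T$, the law of $\s$ is Gibbs at field $B$ and
that of $\s'$ is Gibbs at field $B'$. If the two noises are independent, the law of
$\s'$ given $(\T,\s)$ is also Gibbs at field $B'$.
\end{lemma}

\begin{proof}
Write $\s^i$ for $\s$ with spin $i$ flipped. On $G_N$ put $a=P_t(\s)r_i(\s)$,
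$b=P_t(\s^i)r_i(\s^i)$ and $\epsilon_i(t)=\sum_\s|a-b|$. The relative entropy of
$P_t$ with respect to the Boltzmann measure decreases at rate
\[
\frac12\sum_{i,\s}(a-b)\ln\frac ab\ \ge\ \sum_{i,\s}\frac{(a-b)^2}{a+b}\ \ge\
\frac12\sum_i\epsilon_i(t)^2 .
\]
Its initial value is at most $N\ln2+2\sum_i|B+h_i|+2\sum_{ij}J_{ij}$, which has
mean $O(N)$.

On the tree, let $\epsilon^{(\ell)}(t)$ be the expectation of $\sum|a-b|$ at $i=o$,
with $P_t$ replaced by its marginal on the ball of radius $\ell\ge1$. Taking a
marginal can only decrease the sum. So Jensen's inequality and Fatou's lemma give
$\int_0^\infty\epsilon^{(\ell)}(t)^2dt<\infty$. Also
$|\epsilon^{(\ell)}(t+u)-\epsilon^{(\ell)}(t)|$ is at most four times the
probability that a clock of the ball rings in a time $u$. Thus $\epsilon^{(\ell)}$
is uniformly continuous, and it tends to zero. By mass transport the same
imbalance tends to zero in probability at every other site.

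The limit therefore satisfies detailed balance at each site, which characterizes
Gibbs measures. If the noises are independent, conditioning on one history does
not change the law of the other given $\T$. The detailed balance identity for $\s'$
then passes to the limit also when it is multiplied by a local function of $\s$.
This gives the last statement.
\end{proof}

To read messages from a configuration, start BP from it. Put
$H^0_{i\to j}=\s_i\cdot\infty$ and
\begin{equation}
H^{R+1}_e=B+h_i+\sum_{e'\to e}f_{e'}(H^R_{e'}),\qquad e=(i\to j).
\label{eq:iter}
\end{equation}
Each $H^R_e$ is an increasing function of finitely many spins. Suppose $\s$ is
Gibbs. Given the spins at distance at least $R\ge1$ from the edge $ij$, the law of
$(\s_i,\s_j)$ is proportional to
$\exp(J_{ij}\s_i\s_j+H^R_{i\to j}\s_i+H^R_{j\to i}\s_j)$. By the backward
martingale theorem $H^R$ converges almost surely. Its limit $H$ solves
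\eqref{eq:BP}, and the law of $\s$ given its tail is $\mu[H]$. This is the usual
decomposition into pure states \cite{Georgii}. We write $H'^R$ and $H'$ for the
same objects built from $\s'$ at field $B'$.

\subsection{Almost ordered messages are ordered}

For the rest of this section fix $B<B'$ and put $\delta=B'-B$. Let
\[
A_R=\{e:\ H^R_e>H'^R_e\}
\]
be the set of edges at which the order fails at depth $R$.

\begin{lemma}\label{lem:order}
There is $\eta>0$ with the following property. Let $(\T,\s,\s')$ be realizable,
with $\s$ and $\s'$ Gibbs at fields $B$ and $B'$ given $\T$. If
$\rho(A_R)\le\eta$ for some $R\ge1$, then almost surely $H_e+\delta\le H'_e$ for
all $e$.
\end{lemma}

\begin{proof}
Let $D^n_e=(f_e(H^n_e)-f_e(H'^n_e))_+$. Each $f_e$ is strictly increasing,
$1$-Lipschitz and bounded by $J_{\max}$. So $D^n$ has support $A_n$, and
\eqref{eq:iter} gives
\[
D^{n+1}_e\le\Big(\sum_{e'\to e}D^n_{e'}-\delta\Big)_+ .
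\]
Hence $\max_{R\le k\le n}D^k$ satisfies \eqref{eq:sub} with $Z=A_R$. Its support is
$\hat A_n=A_R\cup\dots\cup A_n$.

Take $\eta\le\eta_0$, and suppose $\rho(\hat A_n)\le\eta_0$. Lemma~\ref{lem:gap}
gives $\rho(\hat A_n)\le C\sqrt\eta$. Each edge of $\hat A_{n+1}$ lies in
$\hat A_n$ or has a predecessor there. By \eqref{eq:nbhd},
$\rho(\hat A_{n+1})\le C'\eta^{1/4}$, and we choose $\eta$ so that this is at most
$\eta_0$. By induction $\bigcup_n\hat A_n$ has density at most $\eta_0$.

This union contains the support of $D_e=(f_e(H_e)-f_e(H'_e))_+$, which satisfies
\eqref{eq:sub} with $Z=\emptyset$. By Lemma~\ref{lem:gap} that support is empty. So
$H\le H'$, and \eqref{eq:BP} improves this to $H+\delta\le H'$.
\end{proof}

\subsection{Separating the noises and the times}

\begin{proposition}\label{prop:sweep}
Let $(\T,\s,\s')$ be a limit in law of two histories with independent noises, at
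fields $B<B'$, observed at arbitrary times $t_n,t'_n\to\infty$. Then almost surely
$H+\delta\le H'$.
\end{proposition}

\begin{proof}
Pass to a subsequence along which the history at field $B'$ also converges in law
at the times $t_n$. For this limit, and for $\s$, the iteration \eqref{eq:iter}
converges. We can therefore fix $R\ge1$ such that, for both of them, the set of
edges whose message at depth $R$ is more than $\delta/2$ away from its limit has
density less than $\eta/2$. Call these edges \emph{slow}.

For each $n$ consider the following path of joint laws. The first history is always
observed at time $t_n$.
\begin{enumerate}
\item[(i)] The second history is observed at time $t_n$. Independently at each
site, it uses fresh noise with probability $s$, and otherwise the noise of the
first history. The parameter $s$ goes from $0$ to $1$.
\item[(ii)] The noises are independent, and the time of the second history goes
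from $t_n$ to $t'_n$.
\end{enumerate}
The density $\rho(A_R)$ is continuous along this path. On part (i) this is because
the relevant spins depend on the noise of finitely many sites. On part (ii) it is
because a ring in a given ball is unlikely in a short time. At the start of the
path $\s\le\s'$, so $\rho(A_R)=0$.

We claim that for large $n$ the density stays below $\eta$ on the whole path.
Otherwise, for infinitely many $n$ there is a point of the path at which it equals
$\eta$. We may assume that these points all lie on the same part and that their
laws converge. In the limit $\rho(A_R)=\eta$, and
Lemmas~\ref{lem:gibbs} and~\ref{lem:order} give $H+\delta\le H'$.

On part (i), the two marginal laws are those used to choose $R$. Since
$H+\delta\le H'$, an edge of $A_R$ is slow for at least one of the two
configurations. So $\rho(A_R)<\eta$, a contradiction.

On part (ii), we have no control of the slow edges of $\s'$, and we use
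independence instead. By Lemma~\ref{lem:gibbs}, the law of $\s'$ given
$(\T,\s,H')$ is $\mu[H']$. By \eqref{eq:chain} this measure stochastically
dominates $\mu[H]$. The function $H'^R_e$ is increasing, and on any one
configuration it is at least $H^R_e+\delta$. Hence, given $(\T,\s,H')$, the event
$H'^R_e<H_e+\delta/2$ has probability at most $\mu[H](H^R_e<H_e-\delta/2)$. But
$\mu[H]$ is the law of $\s$ given $(\T,H)$. Therefore
\begin{align*}
\rho(A_R)&\le\rho\{H^R_e>H_e+\delta/2\}+\rho\{H'^R_e<H_e+\delta/2\}\\
&\le\rho\{H^R_e>H_e+\delta/2\}+\rho\{H^R_e<H_e-\delta/2\}<\eta/2 ,
\end{align*}
again a contradiction.

The claim holds in particular at the end of the path. So $\rho(A_R)\le\eta$ for the
limit in the statement, and Lemma~\ref{lem:order} applies.
\end{proof}

\section{Long time limit, Belief Propagation and the average case}

We now prove the four parts of Theorem~\ref{thm:main} in order, and then return to
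the CME.

\subsection{Convergence to a single fixed point}

Let $F$ be a bounded increasing function of finitely many spins. Let $F_R$ be its
Gibbs average at field $B$ given the spins outside the ball of radius $R$ around
$o$. For two independent histories at field $B$, both observed at time $t$,
\[
\E\big(\langle F-F_R\rangle^B_t\big)^2=\E\big[(F-F_R)(\s)\,(F-F_R)(\s')\big].
\]
By Lemma~\ref{lem:gibbs} this tends to zero as $t\to\infty$. Define $F'_R$ in the
same way at a field $B'>B$. For independent histories at times $t$ and $t'$,
Jensen's inequality then gives
\[
\E\big(\langle F\rangle^B_t-\langle F\rangle^{B'}_{t'}\big)_+
\le\E\big(F_R(\s)-F'_R(\s')\big)_++o(1).
\]
Let $t,t'\to\infty$ along a convergent subsequence, and then let $R\to\infty$. The
right side tends to $\E(\mu[H](F)-\mu[H'](F))_+$, which is zero by
Proposition~\ref{prop:sweep}. Thus
\begin{equation}
\lim_{t,t'\to\infty}\E\big(\langle F\rangle^B_t-\langle F\rangle^{B'}_{t'}\big)_+=0
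\qquad\text{whenever }B<B' .
\label{eq:twotimes}
\end{equation}

Let $m_+(B)$ and $m_-(B)$ be the upper and lower limits of
$\E\langle\s_o\rangle^B_t$. By \eqref{eq:twotimes},
$m_+(B)\le m_-(B')\le m_+(B')$ for $B<B'$. We define $\X$ as the set of
discontinuities of the monotone function $m_+$. It is countable, and $m_-=m_+$
outside it.

Fix $B\notin\X$. Under a common noise, the histories at $B$ and $B'>B$ differ on a
set of sites whose density is asymptotically at most $(m_+(B')-m_+(B))/2$. By
\eqref{eq:nbhd},
\[
\lim_{B'\downarrow B}\ \limsup_{t'\to\infty}\
\E\big|\langle F\rangle^{B'}_{t'}-\langle F\rangle^B_{t'}\big|=0 .
\]
Together with \eqref{eq:twotimes}, this shows that $\langle F\rangle^B_t$ is Cauchy
in $L^1$. Increasing functions span all functions of a finite set of spins. So
$P^B_t$ converges to a measure $\mu^B$ determined by $\T$, and $\mu^B$ is Gibbs by
Lemma~\ref{lem:gibbs}.

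Now take $B'>B$ outside $\X$. Two independent histories converge to independent
samples of $\mu^B$ and $\mu^{B'}$. Proposition~\ref{prop:sweep} gives
$m_o[H]\le m_o[H']$, and averaging over the second sample gives
$m_o[H]\le\mu^{B'}(\s_o)$. As $B'\downarrow B$, the right side decreases to
$\mu^B(\s_o)$, because $m_+$ is continuous at $B$. But $\mu^B(\s_o)$ is the mean of
$m_o[H]$ given $\T$. So $m_o[H]=\mu^B(\s_o)$ almost surely, and the same holds at
every site.

On one edge, the map from $(H_{i\to j},H_{j\to i})$ to $(m_i,m_j)$ is the gradient
of a smooth function with positive definite Hessian. It is therefore injective and
has a continuous inverse. Hence $H$ is almost surely a function $H^B$ of $\T$. The
law of $\s$ given its tail is then always the same, so $\mu^B=\mu[H^B]$ is
extremal. This proves (a). We have also shown that, for fields $B<B'$ outside $\X$,
\begin{equation}
H^B+(B'-B)\le H^{B'},\qquad H^{B'}\downarrow H^B\ \text{ as }B'\downarrow B .
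\label{eq:mono}
\end{equation}

\subsection{The average case}

So far $H^B_{i\to j}$ may depend on the whole instance, since the dynamics carries
information across the edge $ij$ in both directions. To prove (b) we cut a few
edges.

Fix $B<B'$ outside $\X$ and put $\delta=B'-B$. For a typical directed edge
$e=(i\to j)$, let $\T^*$ be the instance in which $J_{ij}$ and $\T_{j\to i}$ are
replaced by independent copies. We show that
\[
\kappa=\Pr\big(H^B_e(\T)>H^{B'}_e(\T^*)\big)=0 .
\]

Mark each edge independently with probability $s$. Give each end of a marked edge
its own fresh coupling and fresh branch. For a site $i$, take its connected
component of unmarked edges, and attach the fresh couplings and branches in place
of the marked edges that leave it. Call the resulting instance $\T^s_i$. Then
$\T^s_o$ has the law of $\T$, and as $s\to0$ the two agree on any fixed ball with
probability tending to one. For $e=(i\to j)$ put
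\[
K_e=H^{B'}_e(\T^s_i),\qquad D_e=\big(f_e(H^B_e(\T))-f_e(K_e)\big)_+ .
\]
Here a marked edge is identified with its replacement, and $f_e$ uses the original
coupling.

Let $Z$ be the set of edges with a marked predecessor, so that
$\rho(Z)\le s\,\E[c(c-1)]$. If $e\notin Z$, then $e$ and its predecessors start in
the same component. So $K$ satisfies the BP equation at field $B'$ on $e$, and
\eqref{eq:sub} holds. A measurable function of the instance can be approximated in
probability by a function of a finite ball. Hence $K_e\to H^{B'}_e(\T)$ in
probability as $s\to0$. By \eqref{eq:mono}, the density of $A=\{D_e>0\}$ tends to
zero. For small $s$, Lemma~\ref{lem:gap} gives
\begin{equation}
\rho(M)\le C\,\E[c(c-1)]\,s .
\label{eq:upper}
\end{equation}

Next we bound $\rho(M)$ from below. Fix $n$, and call a marked edge
\emph{isolated} if no other marked edge lies within distance $2nL+2$ of it. Given
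that $e$ is marked, it is isolated with probability $1-o(1)$. By the same
approximation as before, $K_e$ is then close in probability to $H^{B'}_e(\T^*)$. So
the isolated marked edges of $A$ have density at least
$(\kappa-o(1))\langle c\rangle s$.

Start from such an edge and apply $(*)$ for $n$ generations. No edge of $Z$ is met.
We find $2^n-1$ distinct sites of $M$ in the branch $\T_e$, all within distance
$nL$ of $e$. Different isolated directed edges give disjoint sets of sites. By mass
transport,
\[
\rho(M)\ge(2^n-1)(\kappa-o(1))\langle c\rangle s .
\]
Compare with \eqref{eq:upper}, let $s\to0$ and then $n\to\infty$. This gives
$\kappa=0$.

Letting $B'\downarrow B$ and using \eqref{eq:mono}, we get
$H^B_e(\T)\le H^B_e(\T^*)$ almost surely. The two sides have the same law, so they
are equal. They are also independent given $\T_e$, so $H^B_e$ is a function of
$\T_e$. The branches that enter a site are independent, and \eqref{eq:RS} follows
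from \eqref{eq:BP}. This proves (b).

\subsection{Loss of memory and stability}

Let $S_\tau$ be the semigroup of the dynamics on a given instance. Every Gibbs
measure is reversible for it, as one sees by freezing the spins outside a large
ball. By the spectral theorem $S_\tau\s_o$ converges in $L^2(\mu^B)$ to a function
$\Phi$ with $S_1\Phi=\Phi$. In the stationary process, therefore,
$\Phi(\s(1))=\Phi(\s(0))$ almost surely.

Given $\s(0)$, the law of $\s(1)^i$ is absolutely continuous with respect to that
of $\s(1)$. Indeed one can insert a successful ring at $i$ after the last ring, before
time $1$, of $i$ and its neighbours. So $\Phi$ is almost surely invariant under
each spin flip, and it agrees with a tail function. By extremality
$\Phi=m_o[H^B]$.

For $\tau\ge\tau_0$, the Markov property and Jensen's inequality bound the
expectation in (c) by
\[
\E\big\langle\,|S_{\tau_0}\s_o-m_o[H^B]|\,\big\rangle^B_{t+\tau-\tau_0}.
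\]
The function $S_{\tau_0}\s_o$ is continuous. By (a), as $\tau\to\infty$ this bound
tends to $\E\,\mu^B(|S_{\tau_0}\s_o-\Phi|)$, uniformly in $t$. Letting
$\tau_0\to\infty$ proves (c).

For (d), put $a_e=f_e'(H^B_e)$. For a typical edge $e_1$ define
\[
\chi_n=\E\sum_{e_n\to\cdots\to e_2\to e_1}a_{e_1}\cdots a_{e_n}.
\]
This is the mean response to a uniform perturbation after $n$ linearized BP steps.
The covariance of $\s_o$ and $\s_i$ equals $1-m_o^2$ times the product of the $a_e$
on the path from $i$ to $o$. So it suffices to show that $\chi_n$ decays
exponentially.

Let $\Delta_e=f_e(H^{B'}_e)-f_e(H^B_e)>0$. By \eqref{eq:BP},
$\Delta_e=\bar a_e(\delta+\sum_{e'\to e}\Delta_{e'})$, where $\bar a_e$ is a
difference quotient of $f_e$. It tends to $a_e$ as $B'\downarrow B$. Iterating this
identity and using Fatou's lemma,
\[
\sum_{n\ge1}\chi_n\le\liminf_{B'\downarrow B}\frac{\E\Delta_{e_1}}{B'-B}.
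\]
The function $B\mapsto\E f_{e_1}(H^B_{e_1})$ is monotone, so the right side is
finite for almost every $B$. For such $B$, $\chi_n\to0$.

We have $f_e'(x)=\sinh2J_e/(\cosh2J_e+\cosh2x)$. Thus
$f_e'\le\theta=\tanh J_{\max}$ and $|(\ln f_e')'|\le2$. On a path
$e_{n+1}\to\cdots\to e_1$, replace the input $f_{e_{n+1}}(H^B_{e_{n+1}})$ by zero
and recompute the messages on $e_n,\dots,e_1$. The product $a_{e_1}\cdots a_{e_n}$
changes by a factor of at most $\Lambda=e^{2J_{\max}/(1-\theta)}$ in either
direction. By (b), the new product does not depend on the coupling or the branch of
$e_{n+1}$. Let $\tilde\chi_n$ be the mean of its sum over these paths. Then
\[
\Lambda^{-1}\tilde\chi_n\chi_k\le\chi_{n+k}\le\Lambda\,\tilde\chi_n\chi_k
\qquad(k\ge1).
\]
The left inequality with $k=1$ gives $\tilde\chi_n\to0$. The right one then gives
an $n$ such that $\chi_{n+k}\le\chi_k/2$ for all $k$. This proves (d) and completes
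the proof of Theorem~\ref{thm:main}.

\subsection{The CME and the exceptional fields}

Consider the model on Erd\H{o}s--R\'enyi graphs, or on any random graphs whose local
limit is the tree of Sec.~\ref{sec:model}. Let $B\notin\X$, and let $N\to\infty$
before $t\to\infty$. By (a) and (b) the mean magnetization tends to
\[
\E\tanh\Big(B+h+\sum_{k=1}^{c}\operatorname{artanh}(\tanh J_k\tanh H_k)\Big),
\]
where $c\sim Q$ and the $H_k$ are independent samples of a solution of
\eqref{eq:RS}.

The measure $\mu[H^B]$ is a Markov chain on the tree. So the error in the
factorization
\[
P(\s_i,\s_{\partial i})=P(\s_i)\prod_{k\in\partial i}P(\s_k|\s_i),
\]
which is assumed in \cite{CME,DMM}, tends to zero at a typical site. When the
conditional probabilities of $\mu[H^B]$ are inserted in the CME, its loss term
becomes
$\sum_{\s_{\partial i\setminus j}}r_i(\s)\,\mu[H^B](\s_i,\s_{\partial i\setminus j}|\s_j)$.
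By detailed balance this equals the gain term. The limit of the exact dynamics is
therefore a stationary state of the CME. We do not claim that the CME, integrated
from the same initial condition, selects the same one.

The set $\X$ cannot be dropped. Take the regular tree of degree $d\ge3$, a constant
coupling with $(d-1)\tanh^2J>1$, no random fields, and independent unbiased initial
spins. If (a) and (b) held at $B=0$, the messages would be constant by (b), and
zero by spin flip symmetry. But $\mu[0]$ is not extremal at these temperatures
\cite{BRZ}. Hence $0\in\X$.

In this homogeneous model, for any $J$ and any local initial condition, $\X$ has at
most one point. Indeed $H^B$ is a constant that increases strictly with $B$ and
solves $B=H-(d-1)f(H)$. The right side either increases everywhere, or decreases on
one interval and increases on both sides of it. At most one value of $H^B$ can lie
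in that interval, so $H^B$ jumps at most once.

\section{Conclusions}

For disordered ferromagnets on sparse random graphs, the link between stationary
dynamics and Belief Propagation found with the Cavity Master Equation is a property
of the exact dynamics. Under the assumptions of Sec.~\ref{sec:model}, and outside a
countable set of fields, the infinite system converges to one pure state, described
by a replica symmetric solution of the cavity equations. The dynamic rule and the
initial condition affect only which solution is reached. Aging and dependence of the
final state on the thermal history can persist only at the fields where the limiting
magnetization jumps.

Three questions are not addressed here. Our argument does not decide, in general,
whether a prescribed field such as $B=0$ is exceptional. It gives no rate of
convergence, and so no control on prescribed time scales that grow with $N$.
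Finally, it relies on the order between histories, which is lost in frustrated
models.

\section*{Appendix A}

We prove Lemma~\ref{lem:gap}. The first ingredient is a standard first moment
estimate; see \cite{AS} for a similar statement.

\emph{For each $\varepsilon\in(0,1)$ there is $x_0>0$ such that, with probability
tending to one, every set $S$ of at most $x_0N$ sites of $G_N$ spans at most
$(1+\varepsilon)|S|$ edges.}

Choose $k$ with $\zeta=(1-2/k)(1+\varepsilon)-1>0$. With probability tending to one,
the number of half-edges is of order $N$ and the $k$-th powers of the degrees have
sum $O(N)$. Condition on such degrees. By H\"older's inequality, a set of $j=xN$
sites has $W=O(Nx^{1-1/k})$ half-edges. Let $b=\lfloor(1+\varepsilon)j\rfloor+1$.
There are at most $(W^2/2)^b/b!$ ways to form $b$ pairs from these half-edges. For
small $x_0$, each of them occurs with probability at most $(C_1/N)^b$. So the set
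spans $b$ or more edges with probability at most
$(C_2x^{1-2/k})^{(1+\varepsilon)j}$. There are at most $(e/x)^j$ sets of this size.
The total probability is at most $\sum_{1\le j\le x_0N}(C_3(j/N)^\zeta)^j$, which
tends to zero if $C_3x_0^\zeta<1/2$. Erasing edges preserves the property.

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Take $\varepsilon=1/(4(2L+1)(3L+1))$ and $\eta_0=x_0/(6L+2)$. Realize the pair
$(A,Z)$ on $G_N$. Property $(*)$ is local, so it fails at only $o(N)$ edges. Add
these to $Z$, so that it holds everywhere. By mass transport
$\rho(M)\le\rho(A)\le\eta_0$. Thus, with probability tending to one,
$(3L+1)|M|\le x_0N$. We show that then $|M|\le(4L+2)|Z|$.

\emph{A small subset of $A$.} For each site of $M$ choose three edges of $A$ that
end there, or both if there are only two. From each chosen edge follow predecessors
in $A$ until reaching an edge that lies in $Z$ or starts in $M$. By $(*)$ this is
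well defined and uses at most $L$ edges. Let $A'$ be the set of all the edges
obtained. They form an undirected graph $\Gamma$ with at most $(3L+1)|M|$ sites.

Let $e\in A'\setminus Z$. If $e$ has exactly one predecessor in $A$, that
predecessor is in $A'$. If $e$ has at least two, then at least two are in $A'$,
because at most one of the edges chosen at its starting site is the reverse of $e$.
Let $n(e)<L$ be the least number of moves in $(*)$, and put
$\varphi(e)=2L-n(e)\in[L+1,2L]$. In both cases,
\begin{equation}
\varphi(e)+1\le\sum_{e'\to e,\ e'\in A'}\varphi(e'),\qquad e\in A'\setminus Z .
\label{eq:potential}
\end{equation}

\emph{An orientation.} Orient each tree component of $\Gamma$ towards a root. In
every other component choose a connected spanning subgraph with exactly one cycle.
Orient the cycle cyclically, and the rest of that subgraph towards the cycle. Each
site now has at most one outgoing edge. The number $Y$ of unoriented edges is the
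number of edges minus the number of sites in the components that are not trees. By
the first moment estimate,
\[
Y\le\varepsilon(3L+1)|M| .
\]

\emph{Counting.} Let $I$ be the set of edges of $A'$ that agree with the
orientation. A predecessor in $A'$ of an edge of $I$ is either in $I$ or
unoriented. A directed edge is a predecessor of at most one edge of $I$. Summing
\eqref{eq:potential} over $I\setminus Z$ gives
\[
\sum_{e\in I\setminus Z}(\varphi(e)+1)\le\sum_{e\in I}\varphi(e)+4LY ,
\]
and so $|I|\le(2L+1)|Z|+4LY$. At least two edges of $A'$ end at each site of $M$,
and at most one of them runs against the orientation. Therefore
\[
|M|\le|I|+2Y\le(2L+1)(|Z|+2Y)\le(2L+1)|Z|+\tfrac12|M| .
\]
Dividing by $N$ and letting $N\to\infty$ gives $\rho(M)\le(4L+2)\rho(Z)$.

Finally, by $(*)$ every edge of $A$ lies within distance $L$ of $M$ or of $Z$. The
bound on $\rho(A)$ follows from \eqref{eq:nbhd}.
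\end{proof}

\end{document}
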